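# Exact tracking on prescribed nowhere dense sets of times for smooth strict-feedback systems with unknown control coefficients – A vanishing-boundary approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which performance boundaries a single controller can enforce on all strict-feedback systems of a given order whose data are sufficiently smooth, uniformly in time. The nonlinearities, the time-varying control coefficients and their signs are unknown, and the output drives bounded-input bounded-state unmodeled dynamics. We prove that a continuous boundary $\rho\ge0$ with $\rho(0)>0$ can be enforced around a prescribed transient, from every initial state, if and only if it vanishes on no interval. The design has two stages. A probing signal first identifies the control directions while a switching law maintains the boundary. A static barrier cascade then carries the system through all zeros of $\rho$, with a unique solution and a bounded Lipschitz input. After a prescribed time, the tracking error can thus be made exactly zero outside a set of arbitrarily small measure, and it decays at any prescribed rate. For plants that are linear in the unmeasured states, the tracking error is the only measurement needed. Measurements are assumed noise-free, and the gains grow without bound as the boundary shrinks.

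## 1. Introduction

Prescribed performance control (Bechlioulis & Rovithakis 2008) and funnel control (Ilchmann, Ryan & Sangwin 2002) keep the tracking error of an uncertain system inside a boundary chosen by the user. Bechlioulis & Rovithakis (2014) achieved this for unknown pure-feedback systems with a static cascade of barrier functions, and Zhang & Yang (2019) treated unknown control directions. Output-feedback designs were given by Ilchmann, Ryan & Townsend (2007), Zhang, Wang & Ding (2022) and, recently, Schaa & Berger (2026). In these works the boundary stays away from zero, so a residual error may remain.

Asymptotic tracking is harder. Lee & Trenn (2019) and Berger, Ilchmann & Ryan (2021) let the boundary tend to zero. At higher relative degree they feed back derivatives of the error, which cannot be computed from the state under mismatched uncertainty. Zhao et al. (2022) obtain asymptotic tracking with unknown directions by adaptive state feedback. Gkesoulis et al. (2026) obtain it without a model for systems in normal form, given the control direction and sufficiently large gains.

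Prescribed-time control (Song et al. 2017) asks for zero error at a given instant. Krishnamurthy & Khorrami (2021) allow an unknown input gain and appended dynamics, and Ye & Song (2023) and Yan et al. (2026) study exact tracking for systems of strict-feedback type. The closest idea to ours is that of Lanza (2024). His funnel closes at a terminal time, and his controller uses error derivatives to reach zero error there with a bounded input. Sliding-mode control can keep the error at zero afterwards if bounds on the uncertainty are known (Levant 2003). We know of no earlier characterization of the sets of times at which zero error can be guaranteed without such bounds.

Our starting point is Theorem 1 of Golestani et al. (2026). It asserts prescribed performance, practical prescribed-time convergence, asymptotic convergence and bounded signals for systems with unmodeled dynamics. The result is semi-global, and the controller uses the full state $x$, the regressors, and the signs and lower bounds of the control coefficients. Output feedback with totally unknown coefficients is left open there. The theorem also needs a further hypothesis: for some plants satisfying its assumptions, no bounded input gives asymptotic tracking (Example 1).

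The contributions of this paper are the following.

1. For smooth strict-feedback systems, we show that a boundary can be enforced exactly when its zero set is nowhere dense (Theorem 1). The result is global and uses no knowledge of the plant except its order. Practical prescribed-time convergence is strengthened to exact tracking on a prescribed set, which may contain all times after $T$ except for a set of arbitrarily small measure.
2. For positive boundaries, no probing is needed and one derivative fewer suffices (Theorem 2). In both theorems the smoothness required of the drift terms cannot be lowered in any channel without losing the stated bounds on the input.
3. Both theorems hold by output feedback for plants that are linear in the unmeasured states, with smooth unknown time-varying coefficients (Theorem 3). This solves the problem left open by Golestani et al. (2026) for that class.

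Several ingredients are borrowed. The cascade is that of Bechlioulis & Rovithakis (2014), and the initial error is removed by a tuning function as in Zhang, Wang & Ding (2022). Switching at performance thresholds goes back to Miller & Davison (1991), and identification by fast probing is in the spirit of Miller (2003). The input filter follows Marino & Tomei (1993) and Schaa & Berger (2026). The main technical steps here are a derivative estimate that is uniform as the boundary closes and reopens (Lemma 4), and a proof of well-posedness across its zeros.

Section 2 states the problem, and Section 3 gives the design and the proofs. Section 4 contains examples, and Section 5 draws conclusions.

## 2. Problem Formulation

### 2.1 System dynamics

We study the system

$$
\begin{aligned}
\dot\xi&=q(t,\xi,x),\\
\dot x_i&=g_i(t,\xi,x)\,x_{i+1}+f_i(t,\xi,x),\qquad 1\le i\le n,
\end{aligned}\tag{1}
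$$

with input $x_{n+1}:=u$, output $y=x_1$ and unmeasured state $\xi\in\mathbb R^{n_0}$. The functions $q,f_i,g_i$ are measurable in $t$, continuous in $(\xi,x)$ and bounded on bounded sets. Write $\bar x_i=(x_1,\dots,x_i)$ and $e=y-y_d$, where $y_d$ is the reference. We abbreviate the Sobolev space $W^{k,\infty}$ to $W^k$. Thus $W^0$ consists of the bounded functions and $W^1$ of the bounded Lipschitz functions. Identities between derivatives hold almost everywhere.

**Assumption 1.** $y_d\in W^1([0,\infty))$.

**Assumption 2.** There are unknown signs $s_i^*\in\{-1,1\}$ and an unknown nondecreasing function $\psi>0$ such that, with $R=|\xi|+|\bar x_i|$,
$$|f_i|\le\psi(R),\qquad 1/\psi(R)\le s_i^*g_i\le\psi(R).$$

**Assumption 3.** There is an unknown nondecreasing function $\psi_0$ such that $|\xi(t)|\le\psi_0\big(|\xi(0)|+\sup_{s\le t}|y(s)|\big)$ along every trajectory.

**Remark 1.** The plants of Golestani et al. (2026), with bounded parameters $\theta_i(t)$, satisfy these assumptions with $f_i=\theta_i^\top\phi_i+\Delta_i$. Assumption 3 follows by integrating their Lyapunov inequality for $\xi$.

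**Definition 1.** A function $F(t,X)$ has *order* $k\ge1$ if it is $C^{k-1}$ and its partial derivatives of orders $0,\dots,k-1$ are bounded and Lipschitz on $[0,\infty)\times K$ for every ball $K$. It has order $0$ if it is bounded on these sets. For $N\in\{n-1,n\}$, system (1) is *$N$-regular* if

- $q$ depends only on $(t,\xi,x_1)$ and has order $N$;
- $f_i$ and $g_i$ depend only on $(t,\xi,\bar x_i)$ and have order $N+1-i$;
- $y_d\in W^{N+1}$.

None of the bounds in this definition is available to the controller.

**Lemma 1.** *Let (1) be $N$-regular and $1\le m\le N$. If $\xi,x_1,\dots,x_{m+1}$ are bounded on an interval $J$, then along the trajectory $x_i,f_i,g_i\in W^{m+1-i}(J)$ for $i\le m$. Consequently,*
$$x_i^{(m+1-i)}-g_i\,x_{i+1}^{(m-i)}\in W^1(J),\qquad 1\le i\le m. \tag{2}$$
*All norms are bounded in terms of the plant and the assumed bounds.*

**Proof.** We show for $k=0,\dots,m$ that $\xi$ and $x_1,\dots,x_{m+1-k}$ lie in $W^k$. The case $k=0$ is the hypothesis. If the claim holds for some $k<m$, then (1) and the chain rule give $\dot\xi\in W^k$ and $\dot x_i\in W^k$ for $i\le m-k$. This is the claim for $k+1$. Taking $k=m+1-i$ proves the first assertion, and (2) follows from the Leibniz rule. ∎

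### 2.2 Control Objective

The user chooses a time $T>0$ and a smooth nonincreasing function $\chi$ with $\chi(0)=1$ and $\chi=0$ on $[T,\infty)$. The user also chooses a continuous boundary $\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)>0$. Put
$$Z=\{t:\rho(t)=0\},\qquad U=[0,\infty)\setminus Z.$$
The set $Z$ is closed, so it is nowhere dense exactly when it contains no interval of positive length. The performance requirement is
$$|e(t)-e(0)\chi(t)|\le\rho(t),\qquad t\ge0. \tag{3}$$
In particular, $|e|\le\rho$ on $[T,\infty)$ and $e=0$ on $Z\cap[T,\infty)$.

A *causal controller* is a rule that determines $u(t)$ from $t$ and the record of $(e,x_2,\dots,x_n)$ on $[0,t]$. A *solution* is a locally bounded measurable input, with a corresponding trajectory of (1), that obeys the rule. A controller *enforces* $\rho$ on a class of systems if the following hold for every member of the class and every initial state:

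1. there is a solution on $[0,\infty)$;
2. every solution on an interval $[0,t_2]$ is its restriction;
3. it satisfies (3).

We seek such a controller that also keeps all signals bounded and drives $e$ to zero.

**Remark 2.** The usual requirement $|e|<\bar\rho$, with $\bar\rho$ continuous and positive and $|e(0)|<\bar\rho(0)$, is a special case. Choose $T$ so that $|e(0)|<\bar\rho$ on $[0,T]$, and take $\rho=(\bar\rho-|e(0)|\chi)/2$.

## 3. Main results

### 3.1 Performance-Rate Function

As in Golestani et al. (2026), one scalar function generates the boundaries and gains. Here it may vanish and need not be monotone.

**Definition 2.** A *performance-rate function* for $\rho$ is a smooth function $\mu:[0,\infty)\to[0,1]$ with all derivatives bounded, with zero set $Z$, and with $\mu^{n+1}\le\rho$.

**Lemma 2.** *Every $\rho$ has a performance-rate function with $\mu(t)\to0$ as $t\to\infty$.*

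**Proof.** This is Whitney's classical construction. Choose smooth nonzero functions $\varphi_k\ge0$, $k\ge1$, with compact supports in $U$, such that the sets $\{\varphi_k>0\}$ cover $U$. Let $m_k>0$ be the minimum of $\min\{1,\rho\}$ on the support of $\varphi_k$, and put
$$\mu=\sum_{k\ge1}2^{-k}m_k\,\varphi_k/\|\varphi_k\|_{W^k}.$$
This series and all its differentiated series converge uniformly. The sum is positive exactly on $U$, is at most $\min\{1,\rho\}$, and tends to zero. ∎

The boundaries of the $n$ channels are
$$\rho_1=\mu^{n+1},\qquad \rho_{i+1}=\rho_i^3. \tag{4}$$
Since $(\mu^\nu)^{(j)}=O(\mu^{\nu-j})$ for integers $\nu\ge j$, we have
$$\dot\rho_i=O(\mu),\qquad \rho_1^{(j)}=O(\mu^{n+1-j}),\qquad \rho_{i+1}^{(j)}=O(\mu\rho_i),\qquad 0\le j\le n. \tag{5}$$
Throughout, $O(\cdot)$ denotes a bound that is uniform on the time set under discussion.

### 3.2 Controller design

Suppose that $Z$ is nowhere dense, and fix $T_0>0$ with $[0,T_0]\subset U$. Let $\beta(w)=w/(1-w^2)$. This is a diffeomorphism of $(-1,1)$ onto $\mathbb R$ with $\beta'\ge1$.

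**Step 1 (barrier cascade).** Let $\alpha_0=y_d+e(0)\chi$. For $t\in U$ and $1\le i\le n$, define
$$z_i=x_i-\alpha_{i-1},\qquad w_i=z_i/\rho_i,\qquad \eta_i=\beta(w_i),\qquad \alpha_i=b_i-s_i\eta_i. \tag{6}$$
Here $s_i\in\{-1,1\}$ is a sign estimate and $b_i$ is an offset. Note that $z_1=e-e(0)\chi$. The law is defined where all $|w_i|<1$, and solutions must remain in this domain for $t\in U$.

Initially $s_i=1$, $b_i=x_{i+1}(0)$ for $i<n$, and $b_n=0$. Hence all $w_i(0)=0$, whatever the initial state. Whenever a sign is reset from $s_i$ to $s_i^+$, the offset is reset to
$$b_i^+=b_i+(s_i^+-s_i)\eta_i, \tag{7}$$
which keeps $\alpha_i$ continuous.

**Step 2 (switching on $[0,T_0)$).** Each channel has a threshold $L_i$, initially $1$. When $|\eta_i|$ reaches $L_i$, the sign $s_i$ is reversed and $L_i$ is multiplied by $4$. Summing the jumps in (7) gives
$$|b_i|\le|b_i(0)|+\tfrac23L_i. \tag{8}$$

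**Step 3 (probing on $[0,T_0)$).** For $l\ge0$ let $\tau_l=(1-2^{-l})T_0$ and $h_l=(\tau_{l+1}-\tau_l)/(2n+2)$. Define
$$p(t)=h_l^{-1/2}\min\{t-\tau_l,\ \tau_{l+1}-t\}\quad\text{on }[\tau_l,\tau_{l+1}],$$
and $p=0$ on $[T_0,\infty)$. The pulses have height $(n+1)\sqrt{h_l}$, so $p$ is bounded and continuous.

Let $X_1=e$ and $X_i=x_i$ for $i\ge2$, and write $D_hX(t)=X(t+h)-X(t)$. During the $l$th pulse the controller computes
$$S_{i,l}=\operatorname{sign}\big(D_{h_l}^{\,n+2-i}X_i(\tau_l)\big). \tag{9}$$
We shall prove that $S_{i,l}$ equals a constant $S_i\in\{-1,1\}$ for large $l$. At time $T_0$ the signs are reset to $s_i^+=S_iS_{i+1}$, with $S_{n+1}=1$. From then on all $s_i$ and $b_i$ are frozen.

**Step 4 (input).** The control is
$$u(t)=\alpha_n(t)+p(t)\quad(t\in U),\qquad u(t)=\lim_{s\uparrow t,\ s\in U}u(s)\quad(t\in Z). \tag{10}$$
Every point of $Z$ is approached from the left by points of $U$, so the second formula uses only past data. The existence of the limit is part of Theorem 1.

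We set $z_{n+1}=p$, so that $x_{i+1}=\alpha_i+z_{i+1}$ for all $i\le n$. Along any solution $|z_1|\le1$. By Assumptions 1 and 3, $y$ and $\xi$ therefore have bounds that depend neither on time nor on $\mu$.

The next two lemmas hold under Assumptions 1–3. They apply to any smooth $\mu$ with values in $[0,1]$ and bounded derivatives.

**Lemma 3.** *Consider a solution on $J=[t_1,t_2)$, $t_2\le\infty$, with $\mu>0$ on $J$. Suppose that on $J$ either the rule of Step 2 is active, or all $(s_i,b_i)$ are frozen with $s_i=s_i^*$.*

*(a) If $\bar x_i$ and $\dot\alpha_{i-1}$ are bounded on $J$, then channel $i$ switches finitely often, and $\eta_i,\alpha_i,x_{i+1},\rho_i\dot w_i$ are bounded. In the frozen case,*
$$|\eta_i|\le\max\{|\eta_i(t_1)|,\ |b_i|+D\}, \tag{11}$$
*where $D$ depends only on $\psi$ and on the bounds for $\xi,\bar x_i,\dot\alpha_{i-1},p,\dot\mu$.*

*(b) If $\inf_J\mu>0$, there are finitely many switches, and $x,u$ and all $\eta_i,\alpha_i,\dot\alpha_i$ are bounded on $J$. If also $t_2<\infty$, the state has a limit at $t_2$ inside the domain of (6).*

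**Proof.** (a) By (1) and (6),
$$\rho_i\dot w_i=g_i\,(b_i-s_i\eta_i+d_i),\qquad d_i=z_{i+1}+\frac{f_i-\dot\alpha_{i-1}-\dot\rho_iw_i}{g_i}. \tag{12}$$
Assumption 2 gives $|d_i|\le D$. While $s_i=s_i^*$, the quantity $|w_i|$ decreases wherever $|\eta_i|>|b_i|+D$. This proves (11) on every interval on which the sign is correct and no switch occurs.

If channel $i$ switched infinitely often, some switch would produce $s_i=s_i^*$ and $L_i>3(|b_i(0)|+D)$. At that instant $|\eta_i|=L_i/4$, and (8) gives $|b_i|+D<L_i$. By (11) the threshold is never reached again, a contradiction. Thus $L_i$ and $b_i$ are bounded, and $|\eta_i|\le L_i$. The other bounds follow from (6) and (12).

(b) Apply (a) for $i=1,\dots,n$ in turn. At each stage, the bound on $\rho_i\dot w_i$ and the lower bound on $\mu$ give a bound on $\dot\alpha_i=-s_i\beta'(w_i)\dot w_i$. In the end the state is Lipschitz on bounded intervals and all $\eta_i$ are bounded, which gives the last assertion. ∎

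By Carathéodory's existence theorem and Lemma 3(b), in either mode a solution can be continued as long as $\mu$ stays positive.

When $\mu$ is small, (12) gives only $\dot w_i=O(1/\rho_i)$. The next lemma removes this loss. It rests on the familiar principle that bounded solutions of a hyperbolic singularly perturbed equation vary slowly (cf. Hoppensteadt 1966).

**Lemma 4.** *Let (1) be $N$-regular, let $1\le m\le N$, and let $\mu>0$ and $p=0$ on $J=[t_1,\infty)$. Consider a solution such that, for every $i\le m$, the pair $(s_i,b_i)$ is constant on $J$, $\eta_i$ is bounded, and $w_i\in W^{m-i}(J)$. Then $w_i\in W^{m+1-i}(J)$ for every $i\le m$.*

*If $s_i=s_i^*$ for all $i\le m$, the new bounds depend only on the plant, on $\alpha_0$, on the bounds for $\xi$, $b_i$, $\eta_i$, $\|w_i\|_{W^{m-i}}$ and $\|\mu\|_{W^{n+1}}$, and on a positive lower bound for $\mu(t_1)$.*

**Proof.** The states $x_{i+1}=\alpha_i+z_{i+1}$, $i\le m$, are bounded, so Lemma 1 applies. Since $\mu>0$, it follows successively from (6) that $z_i,w_i,\alpha_i\in W^{m+1-i}$ on compact subintervals of $J$. Put
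$$V_i=w_i^{(m+1-i)}\quad(1\le i\le m),\qquad V_0=V_{m+1}=0.$$
We must bound the $V_i$ on all of $J$.

Fix $i\le m$ and let $k=m-i$. Differentiate $\rho_iw_i=x_i-\alpha_{i-1}$ exactly $k+1$ times. Using (2) and $x_{i+1}=\alpha_i+z_{i+1}$, we obtain
$$\rho_iV_i=H_i+g_iz_{i+1}^{(k)},\qquad H_i=g_i\alpha_i^{(k)}-(k+1)\dot\rho_iw_i^{(k)}-\alpha_{i-1}^{(k+1)}+R_i .$$
Here $R_i\in W^1(J)$ collects the function in (2) and the Leibniz terms $\rho_i^{(j)}w_i^{(k+1-j)}$ with $j\ge2$. The hypotheses give $\alpha_i\in W^k$ and $\alpha_{i-1}\in W^{k+1}$. Hence $H_i$ is bounded. It is also locally Lipschitz.

For $i<m$, the Leibniz rule and (5) give
$$z_{i+1}^{(k)}=\rho_{i+1}V_{i+1}+O(\mu\rho_i).$$
For $i=m$ we have $|z_{m+1}|\le\rho_m$. In both cases
$$V_i=H_i/\rho_i+O(1+\mu|V_{i+1}|). \tag{13}$$

The chain rule gives $\alpha_i^{(k+1)}=-s_i\beta'(w_i)V_i+O(1)$ and $\alpha_{i-1}^{(k+2)}=O(1+|V_{i-1}|)$. Differentiating $H_i$ and inserting (13), we find
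$$\dot H_i=-\big[s_ig_i\beta'(w_i)+(k+1)\dot\rho_i\big]\frac{H_i}{\rho_i}+O\big(1+|V_{i-1}|+\mu|V_{i+1}|\big). \tag{14}$$

Applying (13) for $i=m,\dots,1$ shows that all $V_i=O(1/\rho_m)$. Since $\rho_m$ is an integer power of $\mu$, it suffices to prove the following claim and use it finitely many times.

*Claim. If all $V_i=O(\mu^{-\gamma})$ for an integer $\gamma\ge1$, then all $V_i=O(\mu^{1-\gamma})$.*

We treat $i=1,\dots,m$ in this order, so we may assume $V_{i-1}=O(\mu^{1-\gamma})$. The remainders in (13) and (14) are then $O(\mu^{1-\gamma})$. Put
$$\omega=\rho_i\mu^{1-\gamma},\qquad Y=H_i/\omega.$$
As $\omega$ is a power of $\mu$ and $\rho_i\le\mu^2$, we have $\rho_i\dot\omega/\omega=O(\mu)$. By (5) and (14), wherever $Y\ne0$, both
$$\rho_i\frac{d}{dt}\log|H_i|\quad\text{and}\quad\rho_i\frac{d}{dt}\log|Y|\quad\text{are of the form}\quad -s_ig_i\beta'(w_i)+O\big(\mu+1/|Y|\big). \tag{15}$$

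Let $c>0$ be a lower bound for $|g_i|$ on $J$. Choose $\mu_*>0$ and $M>0$ so that the remainders in (15) have modulus at most $c/2$ when $\mu<\mu_*$ and $|Y|>M$. Since $H_i$ is bounded, we may enlarge $M$ so that $|Y|\le M$ at $t_1$ and wherever $\mu\ge\mu_*$. The remainders are then at most $c/2$ whenever $|Y|>M$.

If $s_i=s_i^*$, then $|Y|$ decreases wherever it exceeds $M$. Hence $|Y|\le M$ on $J$.

If $s_i=-s_i^*$ and $|Y|>M$ at some time, then $|Y|$ increases from that time on. By (15) and $\rho_i\le1$, we then have $\frac{d}{dt}\log|H_i|\ge c/2$ on a half-line. This contradicts the boundedness of $H_i$, so again $|Y|\le M$.

Now (13) gives $V_i=O(\mu^{1-\gamma})$, which proves the claim. Every constant used depends only on the quantities listed in the lemma. ∎

**Theorem 1.** *Consider the class of $n$-regular systems (1) satisfying Assumptions 1–3, and let $\rho\ge0$ be continuous with $\rho(0)>0$. Some causal controller enforces $\rho$ on this class if and only if $Z$ is nowhere dense.*

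*In that case the controller of Steps 1–4, built from any performance-rate function that tends to zero, enforces $\rho$. Moreover, for every system in the class and every initial state:*

1. *The signals $\xi,x,u,\alpha_i,\eta_i,b_i,L_i$ are bounded. The input is continuous on $[0,\infty)$ and Lipschitz on $[T_0,\infty)$.*
2. *There is a constant $C$ with $|e^{(j)}(t)|\le C\mu(t)^{n+1-j}$ for $t\ge T$ and $0\le j\le n$.*
3. *Consequently $e,\dot e,\dots,e^{(n)}$ vanish on $Z\cap[T,\infty)$ and tend to zero as $t\to\infty$.*

**Proof.** *Sufficiency.* Let $Z$ be nowhere dense.

*Case 1: $0\le t\le T_0$.* By Lemma 3(b), a solution exists on $[0,T_0]$. It has finitely many switches, all its signals are bounded, $\alpha_n$ is Lipschitz, and $|w_i(T_0)|<1$. It is unique because the closed loop is locally Lipschitz in the state between switches.

Put $r=n+1-i$ and $G_i=g_i\cdots g_n$. Apply Lemma 1 with $m=n$ and iterate (2). Since $u=\alpha_n+p$ and $y_d^{(n)}$ is Lipschitz,
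$$X_i^{(r)}=G_i\,p+Q_i ,$$
where $G_i$ and $Q_i$ are Lipschitz on $[0,T_0]$ and $|G_i|$ is bounded away from zero.

Let $h=h_l$. The function $p$ has slope $h^{-1/2}$ on $[\tau_l,\tau_l+(r+1)h]$. Therefore
$$D_h^{\,r+1}X_i(\tau_l)=\int_{[0,h]^r}\big(D_hX_i^{(r)}\big)(\tau_l+\sigma_1+\dots+\sigma_r)\,d\sigma=h^r\big(G_i(\tau_l)\sqrt h+O(h)\big).$$
Thus $S_{i,l}=s_i^*\cdots s_n^*$ for all large $l$. The reset at $T_0$ gives $s_i=s_i^*$ for every $i$.

*Case 2: $t\ge T_0$, existence and bounds.* For small $\delta>0$, replace $\mu$ on $J=[T_0,\infty)$ by
$$\mu_\delta=(1-\delta)\mu+\delta.$$
Keep the signs, the offsets and the state at $T_0$, and apply $u=\alpha_n$ at all times. This state lies in the domain of the modified law, and $w_i^\delta(T_0)\to w_i(T_0)$ as $\delta\to0$. By Lemma 3(b), the modified system has a solution on $J$. Uniformly in $\delta$, the signals $y,\xi$ and the norm $\|\mu_\delta\|_{W^{n+1}}$ are bounded, and $\mu_\delta(T_0)\ge\mu(T_0)>0$.

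We prove the following by induction on $m=0,\dots,n$, with bounds independent of $\delta$:
$$\eta_i^\delta\in W^0(J),\qquad w_i^\delta\in W^{m+1-i}(J),\qquad 1\le i\le m. \tag{16}$$
For $m=0$ there is nothing to prove. If (16) holds for $m-1$, then $\bar x_m^\delta$ and $\dot\alpha_{m-1}^\delta$ are uniformly bounded. Estimate (11) bounds $\eta_m^\delta$ uniformly, and Lemma 4 gives (16) for $m$.

Take $m=n$. The functions $\xi^\delta,x^\delta,w_i^\delta$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem they converge locally uniformly along a sequence $\delta\to0$, and so does $u^\delta$. The limit solves (1), as one sees from the integral form of the equations. On all of $J$ it satisfies
$$x_i=\alpha_{i-1}+\rho_iw_i,\quad \alpha_i=b_i-s_i\beta(w_i),\quad u=\alpha_n,\quad \sup_J|w_i|<1,\quad w_i\in W^{n+1-i}(J). \tag{17}$$

In particular, $u$ is bounded and Lipschitz on $J$, and it joins the input of Case 1 continuously. On $U$, (17) is the law (6). On $Z$, the second formula in (10) holds by continuity. We have thus constructed a global solution with property 1.

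Since $|z_1|\le\rho_1\le\rho$, requirement (3) holds. Applying the Leibniz rule and (5) to $z_1=\rho_1w_1$ gives
$$z_1^{(j)}=O(\mu^{n+1-j}),\qquad 0\le j\le n.$$
This holds at every point of $J$, because $z_1\in C^n$ by (2) and the continuity of $u$. It also holds on $[0,T_0]$, where $\mu$ is bounded below. As $z_1=e$ on $[T,\infty)$, properties 2 and 3 follow.

*Case 3: $t\ge T_0$, uniqueness.* Consider a second solution on $[0,t_2]$, marked by tildes, and write $\Delta\varphi=\tilde\varphi-\varphi$. By Case 1 the two solutions agree up to $T_0$. Let $U'=U\cap[T_0,t_2]$. On $U'$ the functions $\tilde\alpha_i=\tilde x_{i+1}-\tilde z_{i+1}$ are bounded. Hence $\tilde w_i$ stays in a compact subinterval of $(-1,1)$.

Define $E$ on $[T_0,t_2]$ by
$$E=\max\{|\Delta\xi|,|\Delta z_1|,\dots,|\Delta z_n|\}\ \text{ on }U',\qquad E=|\Delta\xi|\ \text{ on }Z.$$
It is continuous, since $|\Delta z_i|\le2\rho_i$. We have $\Delta x_1=\Delta z_1$ on $U'$, and $\Delta x_1=0$ on $Z$ by continuity. As $q$ depends only on $(t,\xi,x_1)$,
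$$|\Delta\dot\xi|\le CE\quad\text{on }[T_0,t_2]. \tag{18}$$

Put $\rho_0=1$. We claim that on $U'$,
$$\Delta\dot z_i=-\kappa_i\frac{\Delta z_i}{\rho_i}+O\!\Big(\frac{E}{\rho_{i-1}^2}\Big),\qquad \Delta\dot\alpha_i=O\!\Big(\frac{E}{\rho_i^2}\Big), \tag{19}$$
where $0<c\le\kappa_i(t)\le C$. We argue by induction on $i$, starting from $\Delta\alpha_0=0$.

By (6), $\Delta\alpha_j=O(E/\rho_j)$ and $\Delta x_j=O(E/\rho_{j-1})$. Hence $\Delta f_i$ and $\Delta g_i$ are $O(E/\rho_{i-1})$. Now
$$\Delta\dot z_i=\tilde g_i\Delta\alpha_i+\tilde g_i\Delta z_{i+1}+x_{i+1}\Delta g_i+\Delta f_i-\Delta\dot\alpha_{i-1}.$$
Because $s_i=s_i^*$, the mean value theorem gives $\tilde g_i\Delta\alpha_i=-\kappa_i\Delta z_i/\rho_i$. The other terms are $O(E/\rho_{i-1}^2)$. This proves the first estimate in (19).

Since $\rho_i\le\rho_{i-1}^2$, we have $\Delta\dot z_i=O(E/\rho_i)$, and so
$$\Delta\dot w_i=(\Delta\dot z_i-\dot\rho_i\Delta w_i)/\rho_i=O(E/\rho_i^2).$$
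Moreover,
$$\Delta\dot\alpha_i=-s_i\big[\beta'(\tilde w_i)\Delta\dot w_i+(\beta'(\tilde w_i)-\beta'(w_i))\dot w_i\big],$$
and $\dot w_i$ is bounded by (17). This proves the second estimate.

At a time in $U'$ where $|\Delta z_i|=E$, (19) bounds the upper right derivative of $|\Delta z_i|$ by
$$\big(-c/\rho_i+C/\rho_{i-1}^2\big)E.$$
The coefficient is bounded above. This is clear for $i=1$. For $i\ge2$ it equals $-c\lambda^3+C\lambda^2$ with $\lambda=1/\rho_{i-1}$. Together with (18), this shows that the upper right derivative of $E$ is at most $C'E$ on $U'$.

For $t\in[T_0,t_2]$, let $t'$ be the last point of $Z\cup\{T_0\}$ in $[T_0,t]$. Then $E(t')=|\Delta\xi(t')|$, and therefore
$$E(t)\le \exp\big(C'(t-t')\big)\,|\Delta\xi(t')|\le C''\int_{T_0}^tE(s)\,ds .$$
Gronwall's inequality gives $E=0$. Thus the states and inputs agree on $U'$. They agree on $Z$ by continuity and (10).

*Necessity.* Suppose that $[t_1,t_2]\subset Z$ with $t_1<t_2$, and that some causal controller enforces $\rho$. Take $y_d=0$, zero initial state, and the plant
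$$\dot\xi=-\xi,\qquad \dot x_i=x_{i+1}\ \ (i<n),\qquad \dot x_n=u+d(t). \tag{20}$$
Compare $d=0$ with a smooth nonzero $d$ supported in $(t_1,t_2)$. Both plants belong to the class.

The plants coincide on $[0,t_1]$, so by uniqueness their solutions do too. On $[t_1,t_2]$, requirement (3) forces $x_1=0$, and hence $x=0$, for both plants. The controller therefore receives the same measurements on $[0,t_2]$ and produces the same input. But $x_n=0$ requires $u=-d$ almost everywhere on $[t_1,t_2]$ for both choices of $d$. This is a contradiction. ∎

**Remark 3.** The equivalent input of a sliding mode is not a function of the measurements, but locally bounded sliding-mode controllers meet the same obstruction. Let the controller be an inclusion $\dot\pi\in\mathcal F(t,\pi,x)$, $u\in\mathcal U(t,\pi,x)$ with locally bounded right-hand sides. Run (20) with $d=0$ up to some $t_*\in(t_1,t_2)$. There are $M$ and $\tau\in(0,t_2-t_*)$, independent of the later values of $d$, such that every continuation with $x=0$ has $|u|\le M$ on $[t_*,t_*+\tau]$. A smooth $d$ supported in this interval, with $\max|d|>M$, admits no such continuation.

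**Remark 4.** Along the solution, $y^{(n)}=\Gamma(t,\xi,x)+G_1u$ for a function $\Gamma$ determined by the plant. The feedback-linearizing input is $u^*=(y_d^{(n)}-\Gamma)/G_1$. Property 2 gives $u-u^*=e^{(n)}/G_1=O(\mu)$ for $t\ge T$. The controller thus reproduces $u^*$ exactly on $Z\cap[T,\infty)$, and asymptotically as $t\to\infty$.

When the boundary has no zeros, the signs need not be identified.

**Theorem 2.** *Let Assumptions 1–3 hold, let $\rho>0$, and let $\mu$ be any performance-rate function. Omit Step 3, set $p=0$, and keep Step 2 active for all time. For every initial state:*

1. *Solutions exist, and every maximal solution is global and satisfies (3). If $\inf\mu>0$, all signals are bounded.*
2. *If the system is $(n-1)$-regular, there are finitely many switches and all signals are bounded, however fast $\mu$ decays.*

**Proof.** Part 1 follows from Lemma 3(b).

For part 2 we prove, for $m=0,\dots,n-1$, that on some half-line $J$ the first $m$ channels do not switch and satisfy
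$$\eta_i\in W^0(J),\qquad w_i\in W^{m+1-i}(J).$$
Suppose that this holds for $m-1$. Then $\bar x_m$ and $\dot\alpha_{m-1}$ are bounded. By Lemma 3(a), channel $m$ switches finitely often and $\eta_m$ is bounded. Move the left endpoint of $J$ past the last switch. Lemma 4, which allows incorrect signs, gives the assertion for $m$.

A last application of Lemma 3(a), with $i=n$, shows that channel $n$ switches finitely often and that $\eta_n$ and $u$ are bounded on $J$. Lemma 3(b) covers the bounded interval before $J$. ∎

### 3.3 Output feedback

Global output feedback requires a restriction on how the unmeasured states enter the system (Mazenc, Praly & Dayawansa 1994). Let $\mathcal B$ be the algebra of smooth functions of $t$ that are bounded together with all their derivatives.

**Assumption 4.** The coefficients $g_i=g_i(t)$ lie in $\mathcal B$, and
$$f_i=\sum_{j=2}^ia_{ij}(t)x_j+\phi_i(t,\xi,x),\qquad a_{ij}\in\mathcal B,\qquad |\phi_i|\le\psi(|\xi|+|y|).$$
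All these functions, and the signs of the $g_i$, are unknown.

For $n=1$ the controller already uses only $e$. For $n\ge2$, introduce the filter
$$\dot v_i=-v_i+v_{i+1},\qquad v_i(0)=0\quad(2\le i\le n),\qquad v_{n+1}=u, \tag{21}$$
and replace $x_2,\dots,x_n$ by $v_2,\dots,v_n$ in Steps 1–4.

**Theorem 3.** *Let Assumptions 1–4 hold, and let $e$ be the only measurement. Theorem 2 holds for the controller with the filter (21). On the subclass in which every $\phi_i$ depends only on $(t,\xi,y)$, Theorem 1 holds as well, including the equivalence. The boundedness assertions cover both $x$ and $v$.*

**Proof.** Let $n\ge2$. Starting from $\hat x_{n+1}=x_{n+1}=u$, we construct coordinates
$$\hat x_i=\sum_{j\le i}c_{ij}(t)x_j,\qquad c_{ij}\in\mathcal B,\qquad i=n,\dots,1,$$
such that
$$\dot{\hat x}_i=-\hat x_i+\hat x_{i+1}+\Phi_i,$$
where $\Phi_i$ is a $\mathcal B$-linear combination of $y,\phi_1,\dots,\phi_i$.

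For $1\le j\le i$, the coefficient of $x_{j+1}$ in the linear part of $\dot{\hat x}_i+\hat x_i-\hat x_{i+1}$ is
$$c_{ij}g_j+\dot c_{i,j+1}+c_{i,j+1}+\sum_{l=j+1}^ic_{il}a_{l,j+1}-c_{i+1,j+1},$$
with $c_{i,i+1}=0$. Since $1/g_j\in\mathcal B$, setting these expressions to zero determines $c_{ii},\dots,c_{i1}\in\mathcal B$ in turn. In particular, $c_{ii}=1/G_i$ with $G_i=g_i\cdots g_n$. The transformation is triangular, and its inverse has entries in $\mathcal B$.

Put $\zeta_i=\hat x_i-v_i$ for $2\le i\le n+1$, so that $\zeta_{n+1}=0$. Since $\hat x_1=y/G_1$,
$$\dot\zeta_i=-\zeta_i+\zeta_{i+1}+\Phi_i,\qquad \dot y=G_1v_2+(G_1\zeta_2+\Phi_0),\qquad \dot v_i=v_{i+1}-v_i, \tag{22}$$
where $\Phi_0$ is a $\mathcal B$-linear combination of $y$ and $\phi_1$.

This is a system of the form (1), with chain $(y,v_2,\dots,v_n)$ and unmodeled state $(\xi,\zeta)$. The linear part of the $\zeta$-equation is Hurwitz, and each $\Phi_i$ is bounded in terms of $|\xi|+|y|$. Hence (22) satisfies Assumptions 1–3. Boundedness of its state implies boundedness of $x$.

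Now let the original plant be $N$-regular. We verify the conclusion of Lemma 1 for (22). Let $m\le N$, and suppose that $\xi,\zeta,y,v_2,\dots,v_{m+1}$ are bounded. Then $x_1,\dots,x_{m+1}$ are bounded. Lemma 1 for the original plant gives $x_i,f_i\in W^{m+1-i}$ for $i\le m$. Consequently
$$\phi_i,\ \Phi_i\in W^{m+1-i}\quad(1\le i\le m),\qquad \Phi_0\in W^m.$$
By (22), $\zeta_{m+1}\in W^1$. Descending in $i$, we obtain $\zeta_i\in W^{m+2-i}$ and $v_i\in W^{m+1-i}$ for $2\le i\le m+1$. Thus $y$ and the first drift term $G_1\zeta_2+\Phi_0$ lie in $W^m$, and the other drift terms $-v_i$ lie in $W^{m+1-i}$. This is the required conclusion, with the same uniformity.

Apart from uniqueness, the proofs of Lemma 4 and Theorems 1 and 2 use regularity only through this conclusion and $y_d\in W^{N+1}$. The uniqueness argument uses two more facts. The unmodeled dynamics must be driven by the output alone, and the right-hand sides must be triangular and locally Lipschitz. Both hold for (22) when the plant is $n$-regular and $\phi_i=\phi_i(t,\xi,y)$. Finally, the plants (20) belong to this subclass, so the necessity proof is unchanged. ∎

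**Remark 5.** The input is bounded, but its bound depends on the plant and on $\mu$. The gains $1/\rho_i$ are unbounded near $Z$ and wherever $\mu$ tends to zero, and the probing instants accumulate at $T_0$. We claim no robustness to measurement noise. See Aldana-López et al. (2023) for the limitations of feedback with singular gains.

## 4. Illustrative examples

Both examples are analytical. No numerical simulations are reported.

**Example 1 (regularity is needed).** Take $y_d=0$, $\dot\xi=-\xi$, and a chain of $n$ integrators with a bounded disturbance $d(t)$ added in channel $i$. In the sense of distributions,
$$y^{(n)}=u+d^{(n-i)}.$$
Suppose that the shifts $d(\cdot+2\pi k)$ converge to $d_\infty$ as distributions. Suppose also that $y\to0$ under an input that lies in $W^r$ on a half-line, where $r\in\{0,1\}$. Then the shifts of $u$ converge to $-d_\infty^{(n-i)}$. Bounds in $W^r$ pass to distributional limits, so
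$$d_\infty\in W^{n-i+r}. \tag{23}$$

For $2\pi$-periodic $d$ we have $d_\infty=d$. A bounded input therefore requires the order $n-i$ used in Theorem 2. A bounded Lipschitz input requires the order $n+1-i$ used in Theorem 1.

Now let $n=2$, $i=1$ and $d(t)=\tanh(t\sin t)$. This plant satisfies all assumptions of Golestani et al. (2026), with $\theta_1=d$ and regressor $1$. Here $d_\infty=\operatorname{sign}(\sin t)$, which violates (23) with $r=0$. No bounded input gives $e\to0$, from any initial state. The boundedness and convergence claims of their Theorem 1 therefore cannot both hold under the stated assumptions. Their proof needs a constant bound on the derivatives of the virtual controls, and these controls contain a smoothing parameter that tends to zero.

The triangular dependence in Definition 1 cannot simply be dropped either. The plant
$$\dot x_1=x_2-\sin x_2,\qquad \dot x_2=u,\qquad y_d=\sin t$$
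also satisfies their assumptions. Suppose that $x_2$ and $u$ are bounded and $e\to0$. A subsequence of $x_2(\cdot+2\pi k)$ then converges locally uniformly to a Lipschitz function $v$ with $v-\sin v=\cos t$. It follows that $v(\pi/2)=0$, so the left side is $O(|t-\pi/2|^3)$. This is impossible.

**Example 2 (exact tracking at nearly all times).** Consider
$$\dot\xi=-\xi+y^2,\qquad \dot x_1=g_1(t)x_2+\theta(t)y^3+\xi,\qquad \dot x_2=g_2(t)u+a(t)x_2+\xi\exp(y)+d(t).$$
The functions $g_1,g_2,\theta,a,d,y_d\in\mathcal B$ are unknown, and $\inf|g_i|>0$. Only $e$ is measured.

Fix $T>0$, $\varepsilon>0$ and any continuous $\rho_*>0$, for instance $\rho_*(t)=\varepsilon\exp(-\exp t)$. Enumerate the rationals in $(T,\infty)$. Cover the $l$th one by an open interval $I_l\subset(T,\infty)$ of length at most $2^{-l}\varepsilon$, for $l\ge1$. Put
$$Z=[T,\infty)\setminus\bigcup_lI_l,\qquad \rho(t)=\min\{\rho_*(t),\operatorname{dist}(t,Z)\}.$$
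The set $Z$ is closed and nowhere dense, and it contains $T$.

By Theorem 3, one controller gives, for all these plants and all initial states,
$$e(T)=0,\qquad |e|\le\rho_*\ \text{ on }[T,\infty),\qquad \operatorname{meas}\{t\ge T:e(t)\ne0\}\le\varepsilon .$$
All signals are bounded and the input is continuous. Theorem 1 gives the same conclusions, by state feedback, for every $n$-regular system satisfying Assumptions 1–3. On the classes of Theorems 1 and 3, the measure $\varepsilon$ cannot be replaced by zero. Otherwise the continuous function $e$ would vanish on $[T,\infty)$, which the necessity proof excludes.

## 5. Conclusion

For $n$-regular strict-feedback systems with unknown control coefficients and bounded-input bounded-state unmodeled dynamics, a continuous boundary that starts positive can be enforced exactly when it vanishes on no interval. A model-free controller enforces every such boundary globally, with bounded signals and asymptotic convergence. For plants that are linear in the unmeasured states, it needs only the tracking error.

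Two questions remain. For output feedback with $Z\ne\emptyset$, we have not proved uniqueness when the terms $\phi_i$ depend on unmeasured states. It would also be useful to find the smallest admissible exponents in (4), since they determine the size of the gains.

## References

Aldana-López, R., Seeber, R., Haimovich, H. & Gómez-Gutiérrez, D. (2023). On inherent limitations in robustness and performance for a class of prescribed-time algorithms. *Automatica* 158, 111284.

Bechlioulis, C. P. & Rovithakis, G. A. (2008). Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance. *IEEE Trans. Autom. Control* 53, 2090–2099.

Bechlioulis, C. P. & Rovithakis, G. A. (2014). A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems. *Automatica* 50, 1217–1226.

Berger, T., Ilchmann, A. & Ryan, E. P. (2021). Funnel control of nonlinear systems. *Math. Control Signals Syst.* 33, 151–194.

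Gkesoulis, A. K., Verginis, C. K., Karras, G. C. & Bechlioulis, C. P. (2026). Integrating prescribed performance and RISE control for asymptotic tracking of uncertain high-order nonlinear systems. arXiv:2610.04465.

Golestani, M., Song, Y., Liu, W., Duan, G. & Kong, H. (2026). Practical prescribed-time prescribed performance control with asymptotic convergence – A vanishing σ-modification approach. arXiv:2601.14882.

Hoppensteadt, F. C. (1966). Singular perturbations on the infinite interval. *Trans. Amer. Math. Soc.* 123, 521–535.

Ilchmann, A., Ryan, E. P. & Sangwin, C. J. (2002). Tracking with prescribed transient behaviour. *ESAIM Control Optim. Calc. Var.* 7, 471–493.

Ilchmann, A., Ryan, E. P. & Townsend, P. (2007). Tracking with prescribed transient behavior for nonlinear systems of known relative degree. *SIAM J. Control Optim.* 46, 210–230.

Krishnamurthy, P. & Khorrami, F. (2021). Prescribed-time regulation of nonlinear uncertain systems with unknown input gain and appended dynamics. arXiv:2108.03736.

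Lanza, L. (2024). Exact output tracking in prescribed finite time via funnel control. *Automatica* 170, 111873.

Lee, J. G. & Trenn, S. (2019). Asymptotic tracking via funnel control. *Proc. 58th IEEE Conf. Decision and Control*, 4228–4233.

Levant, A. (2003). Higher-order sliding modes, differentiation and output-feedback control. *Int. J. Control* 76, 924–941.

Marino, R. & Tomei, P. (1993). Global adaptive output-feedback control of nonlinear systems, Part I. *IEEE Trans. Autom. Control* 38, 17–32.

Mazenc, F., Praly, L. & Dayawansa, W. P. (1994). Global stabilization by output feedback: examples and counterexamples. *Syst. Control Lett.* 23, 119–125.

Miller, D. E. (2003). A new approach to model reference adaptive control. *IEEE Trans. Autom. Control* 48, 743–757.

Miller, D. E. & Davison, E. J. (1991). An adaptive controller which provides an arbitrarily good transient and steady-state response. *IEEE Trans. Autom. Control* 36, 68–81.

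Schaa, J. & Berger, T. (2026). Funnel control with input filter for nonlinear systems with arbitrary relative degree. arXiv:2605.19777.

Song, Y., Wang, Y., Holloway, J. & Krstic, M. (2017). Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time. *Automatica* 83, 243–251.

Yan, Y., Mao, B., Lei, L., Liu, H. & Wu, X. (2026). Adaptive prescribed-time exact tracking control for uncertain strict-feedback systems with global prescribed-performance. *IEEE/CAA J. Autom. Sinica* 13, 1166–1175.

Ye, H. & Song, Y. (2023). Prescribed-time tracking control of MIMO nonlinear systems with nonvanishing uncertainties. *IEEE Trans. Autom. Control* 68, 3664–3671.

Zhang, J.-X., Wang, Q.-G. & Ding, W. (2022). Global output-feedback prescribed performance control of nonlinear systems with unknown virtual control coefficients. *IEEE Trans. Autom. Control* 67, 6904–6911.

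Zhang, J.-X. & Yang, G.-H. (2019). Low-complexity tracking control of strict-feedback systems with unknown control directions. *IEEE Trans. Autom. Control* 64, 5175–5182.

Zhao, K., Song, Y., Chen, C. L. P. & Chen, L. (2022). Adaptive asymptotic tracking with global performance for nonlinear systems with unknown control directions. *IEEE Trans. Autom. Control* 67, 1566–1573.
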